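# Hoffman-Type Error Bounds for Factorized Low Rank Matrix Recovery: The Critical Width of the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many columns the factors $X$ and $Y$ must have before the residual of $\mathscr A(XY^T)=b$ controls the distance from $(X,Y)$ to the feasible set. We show that every surjective operator $\mathscr A:\mathbb R^{m\times n}\to\mathbb R^p$ has a critical width, at most $\min\{p,m+n-1\}$, from which on a global square-root error bound holds. For matrix completion we find this width exactly for every mask: it is the largest number of observed entries in the row and column through an observed entry. For generic measurements of an $n\times n$ matrix at sampling rate $\theta<1$, it is $2(1-\sqrt{1-\theta})\,n$ up to an additive constant depending only on $\theta$. This is twice the width suggested by counting parameters, and no operator does better. We then obtain an exact penalty for group sparse factorization models. For generic measurements we also find the exact width at which no convex loss has a spurious local minimizer.

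## 1. Introduction

Low rank matrix recovery (LRMR) looks for a matrix $C\in\mathbb R^{m\times n}$ of small rank with $\|\mathscr A(C)-b\|\le\sigma$, where $\mathscr A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear. Factorized models write $C=XY^T$ with $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$, and solve

$$\min\ \Psi(X,Y)\quad\text{s.t.}\quad (X,Y)\in\Omega:=\{(X,Y):\|\mathscr A(XY^T)-b\|\le\sigma\}.\tag{1.1}$$

We call $d$ the *width*. The objective $\Psi$ may be a column sparse regularizer [11], or the flexible group sparse regularizer (FLGSR) of Yu, Bai and Zhang [19], who take $d=n$.

To pass from (1.1) to a penalty problem, one needs an error bound like the one Hoffman [12] proved for linear systems. The bound used in [19, (3.9)] is

$$\operatorname{dist}((X,Y),\Omega)\le \mathrm{const}\cdot F(X,Y),\qquad F(X,Y):=\big(\|\mathscr A(XY^T)-b\|^2-\sigma^2\big)_+ .\tag{1.2}$$

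It is drawn from Luo and Luo [15]. Their linear bound, however, concerns convex quadratic inequalities, while the constraint in (1.1) is a nonconvex quartic in $(X,Y)$. We will see that (1.2) is false in general. At $d=n$, the distance can even tend to infinity while $F$ stays constant. This leads to our question: *how wide must the factors be for $\Omega$ to have a global error bound?*

Several lines of work come close. A single quadratic equation has a global Hölder error bound [16], and nonzero bilinear functionals are uniformly open [3]. For general polynomial systems, the exponents in [14] decay exponentially with the dimension. Second-order conditions give openness [1] and square-root regularity [2] of smooth maps near singular points. Closest to our setting, Behrends [4] found the points at which matrix multiplication is locally open. Nouiehed and Razaviyayn [17] treated small widths and used openness to transfer local minimizers, a principle developed further in [13]. Error bounds for factorized problems are also known at critical points [18] and, for Burer–Monteiro formulations of semidefinite programs, near the optimal set [10].

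These results leave two gaps. 1) The results on factorizations are local, and the criteria in [4, 17] do not involve $\mathscr A$. So they do not show how the necessary width falls when there are fewer measurements. 2) The general index condition of [1], applied at the origin, asks for far more columns than are needed (Remark 4.3).

We define a critical width $w(\mathscr A)$ for the global square-root error bound and prove the following.

1. Every surjective operator satisfies $d_0\le w(\mathscr A)\le\min\{p,m+n-1\}$, where $d_0$ is explicit in $m,n,p$ (Theorems 2.3 and 2.4). For square matrices, $d_0=2n-\lfloor\sqrt{4(n^2-p)+1}\rfloor$.

2. We compute $w$ for every matrix completion mask (Theorem 3.2). For almost every operator, $w$ exceeds $d_0$ by at most a constant depending only on the sampling rate and the aspect ratio (Theorem 4.6). For square matrices and $p\le n^2/4$, it is $d_0$ or $d_0+1$.

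3. From width $w(\mathscr A)$ on, a square-root penalty is exact for (1.1) (Theorem 5.1). For almost every operator, $\ell(\mathscr A(XY^T))$ is free of spurious local minimizers for all convex $\ell$ if and only if $d\ge d_0$ (Theorem 5.3).

**Notation.** Throughout, $\mathscr A$ is surjective, $p\ge1$ and $d\ge1$. We put $N:=mn-p$ and $\mathcal L:=\operatorname{range}\mathscr A^*=(\ker\mathscr A)^\perp$. An unmarked norm is the Euclidean or Frobenius norm, except that $\|\mathscr A\|$ is the operator norm. The nuclear norm is $\|\cdot\|_*$, and $s_1(S)\ge s_2(S)\ge\cdots$ are the singular values of $S$. The distance to the empty set is $+\infty$.

For pairs $Z=(X,Y)$ and $W=(\dot X,\dot Y)$ of width $d$, let $\|Z\|^2:=\|X\|^2+\|Y\|^2$ and

$$Q(Z):=\mathscr A(XY^T),\qquad L_ZW:=\mathscr A(\dot XY^T+X\dot Y^T).$$

Thus $Q(Z+W)=Q(Z)+L_ZW+Q(W)$.

For subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$, let $U\otimes V$ be the span of the matrices $uv^T$ with $u\in U$ and $v\in V$. Let $T(U,V):=U\otimes\mathbb R^n+\mathbb R^m\otimes V$. If $\dim U=\alpha$ and $\dim V=\beta$, then

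$$T(U,V)^\perp=U^\perp\otimes V^\perp,\qquad \dim T(U,V)=n\alpha+m\beta-\alpha\beta=mn-(m-\alpha)(n-\beta).$$

## 2. Critical width of the factorization

**Definition 2.1.** The *error bound holds at width $d$* if there is $K<\infty$ such that

$$\operatorname{dist}(Z,\Omega)^2\le K\,\big(\|Q(Z)-b\|-\sigma\big)_+\tag{2.1}$$

for all $Z$ of width $d$, all $b\in\mathbb R^p$ and all $\sigma\ge0$. The *critical width* $w(\mathscr A)$ is the least such $d$.

**Remark 2.2.** It suffices to check (2.1) for $\sigma=0$, since $b$ may be replaced by the projection of $Q(Z)$ onto the ball of radius $\sigma$ about $b$. The bound passes to larger widths, because the extra columns can be frozen. It implies that $Q$ is an open map. For $\sigma>0$, it gives (1.2) with $\sqrt F$ in place of $F$.

The square root is not a restriction. Suppose only that, for some $\varepsilon,R>0$ and all $Z,b$, the inequality $\|Q(Z)-b\|\le\varepsilon$ implies $\operatorname{dist}(Z,Q^{-1}(b))\le R$. Then the scaling $(Z,b)\mapsto(\lambda Z,\lambda^2b)$ yields (2.1) with $K=R^2/\varepsilon$.

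For integers $0\le k\le m+n$, define

$$\gamma(k):=\max\{ij:\ i,j\in\mathbb Z,\ i+j=k,\ 0\le i\le m,\ 0\le j\le n\},$$

$$h:=\max\{k:\gamma(k)\le N\},\qquad d_0:=m+n-h.$$

Both $\gamma(k)$ and $\gamma(k)/k$ are nondecreasing for $k\geq1$, because $ij/(i+j)$ is nondecreasing in each variable. We have $1\le d_0\le m+n-1$. For $d\le m+n$,

$$d\ge d_0\iff \dim T(U,V)\ge p\ \text{ whenever }\ \dim U+\dim V=d.\tag{2.2}$$

If $m=n$, then $\gamma(k)=\lfloor k^2/4\rfloor$ and $h=\lfloor\sqrt{4N+1}\rfloor$.

The next two theorems bound the critical width of an arbitrary operator from both sides.

**Theorem 2.3.** *If $d\ge\min\{p,m+n-1\}$, then every $Z=(X,Y)$ satisfies*

$$\operatorname{dist}(Z,\Omega)^2\le2\min\{\|C-XY^T\|_*:\|\mathscr A(C)-b\|\le\sigma\},$$

*with equality at $Z=0$. In particular, $w(\mathscr A)\le\min\{p,m+n-1\}$.*

*Proof.* See Appendix A. ∎

**Theorem 2.4.** *If $Q$ is open at width $d$, then $d\ge d_0$. In particular, $w(\mathscr A)\ge d_0$.*

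*Proof.* See Appendix B. ∎

**Remark 2.5.** For $d\le n$, the $n\times n$ matrices of rank $d$ have $d(2n-d)$ parameters. This number reaches $p$ at $d=n-\sqrt N$. Up to rounding, $d_0$ is twice as large.

## 3. Error bound for matrix completion

### 3.1. An obstruction at infinity

Let $0\ne uv^T\in\mathcal L$, and put $U_0=\mathbb Ru$ and $V_0=\mathbb Rv$. A *chain of length $d$ from $uv^T$* is a sequence of pairs of subspaces $(U_k,V_k)$, $1\le k\le d$, in which each step is of one of two kinds:

- a *row step*: $U_k=U_{k-1}+\mathbb Ra_k$ with $a_k\notin U_{k-1}$, $V_k=V_{k-1}$, and $a_kv^T\in\mathcal L+U_{k-1}\otimes V_{k-1}$;
- a *column step*: $V_k=V_{k-1}+\mathbb Ra_k$ with $a_k\notin V_{k-1}$, $U_k=U_{k-1}$, and $ua_k^T\in\mathcal L+U_{k-1}\otimes V_{k-1}$.

**Lemma 3.1.** *Suppose there is a chain of length $d$ from $uv^T=\mathscr A^*y$. Then there are pairs $Z_\lambda=(X_\lambda,Y_\lambda)$ of width $d$, with $X_\lambda Y_\lambda^T=0$, such that $\operatorname{dist}(Z_\lambda,\Omega)\to\infty$ as $\lambda\to\infty$ whenever $|\langle y,b\rangle|>\sigma\|y\|$. Hence $w(\mathscr A)>d$.*

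*Proof.* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Let $X_\lambda^T$ vanish on $u$ and on $U_d^\perp$, and send $a_k$ to $\lambda^ke_k$ for each row step $k$. Define $Y_\lambda^T$ in the same way from $v$, $V_d^\perp$ and the column steps. These two maps have orthogonal ranges, so $X_\lambda Y_\lambda^T=0$.

Suppose that $Z_\lambda+(\dot X,\dot Y)\in\Omega$ along a sequence $\lambda\to\infty$, with $\dot X$ and $\dot Y$ bounded. The corresponding product is

$$C=X_\lambda\dot Y^T+\dot XY_\lambda^T+\dot X\dot Y^T.$$

Its inner product with a fixed element of $\mathcal L$ is $O(1)$, by feasibility. Its inner product with a fixed element of $U_{k-1}\otimes V_{k-1}$ is $O(\lambda^{k-1})$. At a row step we therefore have

$$O(\lambda^{k-1})=a_k^TCv=\lambda^k(\dot Y^Tv)_k+O(1),$$

so $(\dot Y^Tv)_k\to0$. At a column step, $(\dot X^Tu)_k\to0$ in the same way. Every $k$ is a step of one kind or the other, so

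$$\langle y,\mathscr A(C)\rangle=u^TCv=\langle\dot X^Tu,\dot Y^Tv\rangle\to0.$$

But feasibility gives $|\langle y,\mathscr A(C)\rangle|\ge|\langle y,b\rangle|-\sigma\|y\|>0$, a contradiction. ∎

### 3.2. The critical width of a mask

Let $E$ be a set of $p$ positions, and let $\mathscr P_E(C)=(C_{ij})_{(i,j)\in E}$. Write $E_i$ for the positions of $E$ in row $i$, and $E^j$ for those in column $j$.

**Theorem 3.2.** *For every mask $E$,*

$$w(\mathscr P_E)=\max_{(i,j)\in E}\big(|E_i|+|E^j|-1\big).$$

*Writing $w$ for this number, we have more precisely:*

1. *if $d\ge w$, then $\operatorname{dist}(Z,Q^{-1}(b))^2\le(w+1)\|Q(Z)-b\|_1$ for all $Z$ and $b$;*
2. *if some $(i,j)\in E$ has $|E_i|+|E^j|-1>d$ and $|b_{ij}|>\sigma$, then $\operatorname{dist}(\cdot,\Omega)$ is unbounded on the set $\{XY^T=0\}$, where $F$ is constant.*

*Proof.* (1) For $(i,j)\in E$, the space $\mathscr P_E(T(\mathbb Re_i,\mathbb Re_j))$ has dimension $|E_i|+|E^j|-1\le d$. Put $\delta_{ij}=b_{ij}-(XY^T)_{ij}$. Lemma A.1, with $u=\pm e_i$ and $v=e_j$, corrects the entry $(i,j)$ and preserves all other observed entries. It moves row $i$ of $X$ and row $j$ of $Y$ by vectors of squared length at most $|\delta_{ij}|$.

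Do this for each position in turn. By the Cauchy–Schwarz inequality in each row of $X$ and $Y$, the total squared displacement is at most $\sum_{(i,j)\in E}(|E_i|+|E^j|)|\delta_{ij}|$.

(2) Start from $e_ie_j^T$. Take a row step $e_{i'}$ for every other position $(i',j)\in E^j$, and a column step $e_{j'}$ for every other position $(i,j')\in E_i$. This chain has length $|E_i|+|E^j|-2\ge d$. Apply Lemma 3.1 to its first $d$ steps. ∎

**Remark 3.3.** A mask that contains $(1,1)$ and fills the first row and column as far as possible has $w=\min\{p,m+n-1\}$. So the width in Theorem 2.3 is optimal for all $m,n,p$. Also, the average of $|E_i|+|E^j|$ over $E$ is $p^{-1}(\sum_i|E_i|^2+\sum_j|E^j|^2)$. Hence every mask satisfies

$$w(\mathscr P_E)\ge\frac pm+\frac pn-1.\tag{3.1}$$

### 3.3. Failure of the linear bound

Neither extra width nor a strictly feasible point restores (1.2).

**Theorem 3.4.** *Let $\mathscr A=\mathscr P_E$, $B=\mathscr A^*b$ and $d\ge n$. If some row $i$ has $|E_i|\ge2$ and $0<\sigma\le\|B^Te_i\|$, then (1.2) fails for every constant.*

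*Proof.* Choose a unit vector $v$, supported on the columns observed in row $i$, with $e_i^TBv=\sigma$. Put

$$S=-\sigma e_iv^T,\qquad C=B+S,\qquad D=\varepsilon vv^T+\varepsilon^{-1}(I-vv^T).$$

Let $Z=(X,Y)=(CD^{-1},D)$, padded with zero columns, and let $g=\|Q(\cdot)-b\|^2-\sigma^2$. Then $g(Z)=0$. Since $e_i^TCv=0$, the gradient is, apart from zero columns,

$$\nabla g(Z)=2(SY,S^TX)=-2\sigma\varepsilon\,(e_iv^T,\ ve_i^TC).$$

It is nonzero, so $\Omega$ has a smooth boundary at $Z$. A step of length $\tau$ along the outer normal gives distance $\tau+o(\tau)$ and $F=\tau\|\nabla g(Z)\|+o(\tau)$. The constant in (1.2) is thus at least $1/\|\nabla g(Z)\|$, which tends to infinity as $\varepsilon\to0$. ∎

## 4. Error bound for generic measurements

We first reduce (2.1) to a curvature condition. We then verify that condition uniformly in $Z$, however widely the singular values of the factors are spread. A dimension count completes the argument.

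### 4.1. A second-order criterion

Write $q_y(W):=\langle y,Q(W)\rangle$.

**Lemma 4.1.** *Let $\omega>0$. Suppose that for every $Z$ and all unit vectors $y,e\in\mathbb R^p$, there is $W\ne0$ with $L_ZW\in\mathbb Re$ and $q_y(W)\ge\omega\|W\|^2$. Then (2.1) holds with $K=1/\omega$.*

*Proof.* Fix $Z_0$ and $b=Q(Z_0)+\delta e$, where $\delta>0$ and $\|e\|=1$. Put $R(Z)=Q(Z)-Q(Z_0)$, and let $P$ be the orthogonal projection onto $e^\perp$. For $0<\omega'<\omega$ and $\eta>0$, maximize

$$f(Z)=\langle e,R(Z)\rangle-\omega'\|Z-Z_0\|^2-\eta\|PR(Z)\|^2$$

over the closed set $\{Z:\langle e,R(Z)\rangle\le\delta\}$. On this set, $f(Z)\le\delta-\omega'\|Z-Z_0\|^2$. So a maximizer $Z_\eta$ exists, and $f(Z_\eta)\ge f(Z_0)=0$.

Suppose $\langle e,R(Z_\eta)\rangle<\delta$. Then $Z_\eta$ is an unconstrained local maximizer of $f$. The vector $y=e-2\eta PR(Z_\eta)$ has norm at least one. Take $W$ from the hypothesis, applied to $Z_\eta$, $y/\|y\|$ and $e$. Since $PL_{Z_\eta}W=0$, the coefficient of $\tau^2$ in $f(Z_\eta+\tau W)$ equals

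$$q_y(W)-\omega'\|W\|^2>0.$$

This is impossible at a local maximizer.

Therefore $\langle e,R(Z_\eta)\rangle=\delta$, and

$$\omega'\|Z_\eta-Z_0\|^2+\eta\|PR(Z_\eta)\|^2\le\delta.$$

Any accumulation point $\bar Z$ of $Z_\eta$ as $\eta\to\infty$ satisfies $Q(\bar Z)=b$ and $\|\bar Z-Z_0\|^2\le\delta/\omega'$. Now let $\omega'\uparrow\omega$. ∎

We record the structure of $q_y$ for $y\ne0$. Let $S=\mathscr A^*y=\sum_{i=1}^rs_ia_i\tilde a_i^T$ be a singular value decomposition with $r=\operatorname{rank}S$. Then $q_y(W)=\sum_is_i\langle\dot X^Ta_i,\dot Y^T\tilde a_i\rangle$. Define

$$\mathcal R=\Big\{\Big(\sum_{i=1}^ra_ix_i^T,\ \sum_{i=1}^r\tilde a_i\tilde x_i^T\Big):x_i,\tilde x_i\in\mathbb R^d\Big\}.$$

Let $\mathcal R_+\subset\mathcal R$ be the subspace where $x_i=\tilde x_i$ for all $i$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$; it acts on $\dot X$ and $\dot Y$ by left multiplication. We have $\dim\mathcal R=2rd$, $\dim\mathcal R_+=rd$, and

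$$q_y(W)=q_y(\Pi W),\qquad q_y(W)\ge\frac{s_r}2\|W\|^2\quad\text{for }W\in\mathcal R_+.\tag{4.1}$$

**Corollary 4.2.** *Let $k=\lceil p/d\rceil\le\min\{m,n\}$, and suppose $\chi:=\min_{\|y\|=1}s_k(\mathscr A^*y)>0$. Then (2.1) holds with $K=2/\chi$.*

*Proof.* Let $\|y\|=1$. On the part of $\mathcal R_+$ where $x_i=0$ for $i>k$, we have $q_y(W)\ge\chi\|W\|^2/2$. This space has dimension $kd\ge p$, while $L_ZW\in\mathbb Re$ imposes $p-1$ equations. Apply Lemma 4.1. ∎

**Remark 4.3.** Put $\rho:=\min\{\operatorname{rank}S:0\ne S\in\mathcal L\}$. The hypothesis of Corollary 4.2 is $\rho d\ge p$, which is the index condition of [1] at the origin. Take a generic operator with $m=n$ and $p=\theta n^2$. Lemma 4.5 below guarantees this condition from width about $\theta n/(1-\sqrt\theta)$ on. That is close to $d_0$ for small $\theta$. At $\theta=0.7$, however, it is about $4.3n$, whereas $d_0\approx0.9n$.

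### 4.2. Splitting the factors by scale

For $0\le t\le m+n$, let

$$c_t:=\max\{\dim(\mathcal L\cap T(U,V)^\perp):\dim U+\dim V=t\}.$$

This is the largest codimension of $\mathscr A(T(U,V))$ in $\mathbb R^p$. We will use the $t$ largest singular values of $X$ and $Y$, taken together, to satisfy all but $c_t$ of the equations $L_ZW=0$. Because they are the largest, the cost of doing so is bounded independently of $Z$.

**Theorem 4.4.** *Let $0\le t\le m+n$. If $(d-t)\rho>c_t$, then the error bound holds at width $d$.*

*Proof.* Note that $t<d$. The pairs $(U,V)$ with $\dim U+\dim V=t$ form a compact set. If $c_t<p$, the $(p-c_t)$-th singular value of $\mathscr A|_{T(U,V)}$ is continuous and positive on this set, hence at least some $\varepsilon>0$. So each such pair has a subspace $\mathcal F\subseteq\mathbb R^p$ of codimension $c_t$ and a linear right inverse $\mathcal F\to T(U,V)$ of $\mathscr A$ with norm at most $1/\varepsilon$. If $c_t=p$, take $\mathcal F=\{0\}$ and $\varepsilon=1$. Put $\kappa=\sqrt2\|\mathscr A\|/\varepsilon$.

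*Step 1: the splitting.* Fix $Z$ and write singular value decompositions

$$X=\sum_{k=1}^d\xi_ku_kf_k^T,\qquad Y=\sum_{l=1}^d\zeta_lv_lg_l^T.$$

Here $(f_k)$ and $(g_l)$ are orthonormal bases of $\mathbb R^d$, and the sequences $(\xi_k)$ and $(\zeta_l)$ are nonincreasing. We set $\xi_k=0$ for $k>m$ and $\zeta_l=0$ for $l>n$.

Choose $\alpha\le m$ and $\beta\le n$ with $\alpha+\beta=t$ so that $\xi_1,\dots,\xi_\alpha,\zeta_1,\dots,\zeta_\beta$ are $t$ largest members of the combined list. Each of them is at least $\tau:=\max\{\xi_{\alpha+1},\zeta_{\beta+1}\}$. Put $U=\operatorname{span}(u_1,\dots,u_\alpha)$ and $V=\operatorname{span}(v_1,\dots,v_\beta)$, and let $\mathcal F$ belong to this pair. Define

$$\mathcal H=\{(\dot X,\dot Y):\dot Xg_l=0\text{ for }l>\beta,\ \ \dot Yf_k=0\text{ for }k>\alpha\}.$$

Then

$$\|L_ZW\|\le\sqrt2\,\tau\|\mathscr A\|\|W\|\quad\text{for }W\in\mathcal H^\perp.\tag{4.2}$$

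If $\tau>0$ and $M\in T(U,V)$, let $P_U$ be the orthogonal projection onto $U$ and set

$$\dot X=\sum_{l\le\beta}\zeta_l^{-1}(I-P_U)Mv_lg_l^T,\qquad \dot Y=\sum_{k\le\alpha}\xi_k^{-1}M^Tu_kf_k^T.$$

This pair lies in $\mathcal H$, has norm at most $\|M\|/\tau$, and satisfies $\dot XY^T+X\dot Y^T=M$.

Combine this with (4.2) and the right inverse on $\mathcal F$. Every $W_1\in\mathcal H^\perp$ with $L_ZW_1\in\mathcal F$ then has a correction $W_2\in\mathcal H$, depending linearly on $W_1$, such that

$$L_Z(W_1+W_2)=0,\qquad\|W_2\|\le\kappa\|W_1\|.\tag{4.3}$$

If $\tau=0$, then (4.3) holds with $W_2=0$, by (4.2).

*Step 2: a direction of positive curvature.* Fix $y\ne0$, with $r\ge\rho$, $\mathcal R$, $\mathcal R_+$ and $\Pi$ as in Subsection 4.1. The space $\mathcal R\cap\mathcal H^\perp$ has dimension $r(2d-t)$. On it we first impose $L_ZW_1\in\mathcal F$, which is $c_t$ linear equations. We then impose $\Pi(W_1+W_2)\in\mathcal R_+$, which is $rd$ more. Since

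$$r(2d-t)-c_t-rd=r(d-t)-c_t>0,$$

there is a solution $W_1\ne0$. Put $W=W_1+W_2$.

The projection $\Pi$ maps $\mathcal H$ into itself, so $\Pi W=W_1+\Pi W_2$ is an orthogonal sum. Hence $\|\Pi W\|^2\ge\|W_1\|^2\ge\|W\|^2/(1+\kappa^2)$. By (4.1) and (4.3),

$$W\neq0,\qquad L_ZW=0,\qquad q_y(W)\ge\frac{s_r(\mathscr A^*y)}{2(1+\kappa^2)}\|W\|^2.$$

*Step 3: uniformity in $y$.* The last constant does not depend on $Z$. So

$$\omega(y):=\inf_Z\ \max\{q_y(W):L_ZW=0,\ \|W\|=1\}$$

is positive for every $y\ne0$. It is continuous, since $|q_y(W)-q_{y'}(W)|\le\|\mathscr A\|\|y-y'\|$ when $\|W\|=1$. Its minimum on the unit sphere is therefore positive, and Lemma 4.1 applies. ∎

### 4.3. The critical width of a generic operator

"Almost every" refers to Lebesgue measure on operators, so these statements hold with probability one for Gaussian measurements. The next lemma is a dimension count of the kind used for generic semidefinite programs in [6].

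**Lemma 4.5.** *Almost every $\mathscr A$ has the following properties.*

- **(G1)** *A nonzero matrix of rank $r$ satisfies $(m-r)(n-r)<p$ if it lies in $\mathcal L$, and $(m-r)(n-r)<N$ if it lies in $\ker\mathscr A$.*
- **(G2)** *For all subspaces $U'\subseteq\mathbb R^m$ and $V'\subseteq\mathbb R^n$, of dimensions $i$ and $j$, the number $c=\dim(\mathcal L\cap (U'\otimes V'))$ satisfies $c(c+N-ij)\le i(m-i)+j(n-j)$.*
- **(G3)** *For every nonzero $S\in\mathcal L$, the operator $\mathscr A$ is injective on $\ker S^T\otimes\ker S$.*

*Proof.* The case $N=0$ is trivial, so let $N\ge1$. For Gaussian $\mathscr A$, the space $\mathcal L$ is uniformly distributed on a Grassmannian of dimension $pN$. We show that the exceptional spaces form semialgebraic sets of smaller dimension. Containing a given $c$-dimensional space is a condition of codimension $cN$ on $\mathcal L$.

For (G1), the lines spanned by matrices of rank $r$ form a family of dimension $mn-(m-r)(n-r)-1$. A generic $\mathcal L$ contains none of them unless this number is at least $N$. The statement for $\ker\mathscr A$ follows by exchanging $p$ and $N$.

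For (G2), consider triples consisting of $U'$, $V'$ and a $c$-dimensional subspace of $U'\otimes V'$. They form a family of dimension $i(m-i)+j(n-j)+c(ij-c)$. A generic $\mathcal L$ contains no such subspace unless this number is at least $cN$.

For (G3), consider pairs of lines $(\mathbb RS,\mathbb RH)$ with $\operatorname{rank}S=r$ and $H\in\ker S^T\otimes\ker S$. This family is empty or has dimension

$$[mn-(m-r)(n-r)-1]+[(m-r)(n-r)-1]=mn-2.$$

For each pair, the spaces with $S\in\mathcal L\subseteq H^\perp$ form a Grassmannian of dimension $(p-1)(N-1)$. The two dimensions add up to $pN-1$. ∎

**Theorem 4.6.** *Let $N\ge1$. Almost every $\mathscr A$ satisfies*

$$d_0\le w(\mathscr A)\le d_0+2\Big\lceil\frac{(m+n)h}{N}\Big\rceil.\tag{4.4}$$

*When $m=n$ and $p=\theta n^2$, almost every $\mathscr A$ satisfies in addition:*

1. *$w(\mathscr A)\le d_0+2\lceil5/\sqrt{1-\theta}\,\rceil$;*
2. *$w(\mathscr A)\le d_0+1$ if $\theta\le1/4$;*
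3. *$w(\mathscr A)=2n-1$ if $N\le n/3$.*

*Proof.* The lower bound in (4.4) is Theorem 2.4. Put $k=\lceil(m+n)h/N\rceil$. If $k\ge h$, the upper bound follows from Theorem 2.3.

Otherwise let $t=d_0+k$. Take $U,V$ attaining $c_t$, and let $i=\dim U^\perp$ and $j=\dim V^\perp$. Then $i+j=h-k$, so

$$ij\le(h-k)\frac{\gamma(h)}h\le N-\frac{kN}h.$$

By (G2),

$$c_t\,\frac{kN}h\le i(m-i)+j(n-j)<(m+n)h\le kN,$$

so $c_t<h$. By (G1), $\rho(m+n-\rho)>N$. Hence $\rho>N/(m+n)$ and $k\rho>h>c_t$. Theorem 4.4 now applies with $d=t+k$.

(1) Here $h\le\sqrt{5N}$ and $N=(1-\theta)n^2$, so $2nh/N\le5/\sqrt{1-\theta}$.

(2) Take $t=d_0$. Now $i+j=h$ and $ij\le N$, so (G2) gives

$$4c_t^2\le4\big(nh-h^2/2\big)=2n^2-2(h-n)^2.$$

By the definition of $h$ and the Cauchy–Schwarz inequality,

$$3n^2\le4N<(h+1)^2\le\tfrac32\big(2(h-n)^2+(n+1)^2\big).$$

Together these give $4c_t^2<(n+1)^2$, so $c_t\le n/2$. By (G1), $\rho>n-\sqrt p\ge n/2$. Apply Theorem 4.4 with $d=t+1$.

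(3) Fix $u\ne0$. The space $V'=\{v:uv^T\in\mathcal L\}$ has codimension at most $N$. Fix $0\ne v\in V'$. The space $U'=\{a:av^T\in\mathcal L\}$ contains $u$ and has codimension at most $N$.

A matrix orthogonal to $U'\otimes V'$ has rank at most $2N$. By (G1), every nonzero element of $\ker\mathscr A$ has rank greater than $n-\sqrt N\ge2N$. Hence

$$\mathcal L+U'\otimes V'=\mathbb R^{n\times n}.$$

Starting from $uv^T$, row steps inside $U'$ and column steps inside $V'$ lead to the pair $(U',V')$. From there every further step is allowed. This gives a chain of length $2n-2$. Lemma 3.1 and Theorem 2.3 yield $w(\mathscr A)=2n-1$. ∎

**Remark 4.7.** The additive term cannot be bounded independently of $\theta$. At $N=\lfloor n/3\rfloor$, part (3) gives $w-d_0=h-1$, which is of order $\sqrt n$. This is also the order of the bound in part (1). For rectangular matrices, the term in (4.4) is at most $2\lceil(m+n)^2/N\rceil$, which depends only on $m/n$ and $p/(mn)$.

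**Remark 4.8.** Consider the width $d=n$ of [19] for large square matrices. The error bound holds for generic measurements at every fixed sampling rate below $3/4$, and for no operator at a fixed rate above $3/4$. By (3.1), it fails for every mask once $p>n(n+1)/2$.

The experiments in [19] use $n=512$ and $70\%$ sampling. With $p=183501$, Theorem 4.6 gives $464\le w\le480$ for a generic operator, while (3.1) gives $w\ge716$ for every mask.

## 5. Factorized LRMR at the critical width: Equivalence analysis

### 5.1. Link between the constrained problem and its penalty problem

Consider

$$\min_Z\ \Psi(Z)+\mu\big(\|Q(Z)-b\|-\sigma\big)_+^{1/2}.\tag{5.1}$$

The following result combines (2.1) with the standard exact penalty argument [7]. It covers the FLGSR objective $\frac12\sum_in_i(\phi(\|X_i\|)+\phi(\|Y_i\|))$, where $X_i$ and $Y_i$ are groups of $n_i$ columns, for every grouping and every Lipschitz $\phi\ge0$.

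**Theorem 5.1.** *Let $d\ge w(\mathscr A)$, let $K$ be as in (2.1), and let $\Psi\ge0$ be $\Lambda$-Lipschitz. For every $\mu>\Lambda\sqrt K$ and all $b,\sigma$, problems (1.1) and (5.1) have the same infimum and the same, possibly empty, set of global minimizers. If $d<w(\mathscr A)$, no single $\mu$ makes the infima equal for all $b,\sigma$ and all $1$-Lipschitz $\Psi\ge0$.*

*Proof.* The two objectives agree on $\Omega$, which is closed and, by (2.1), nonempty. Let $Z\notin\Omega$, and let $\bar Z$ be a nearest point of $\Omega$. Then

$$\Psi(\bar Z)\le\Psi(Z)+\Lambda\sqrt K\,(\|Q(Z)-b\|-\sigma)^{1/2},$$

which is strictly less than the objective of (5.1) at $Z$. This proves the first claim.

For the second, take $\Psi=\|\cdot-Z_0\|$. Equality of the infima gives $\operatorname{dist}(Z_0,\Omega)\le\mu(\|Q(Z_0)-b\|-\sigma)_+^{1/2}$. As $Z_0$, $b$ and $\sigma$ are arbitrary, this is (2.1). ∎

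### 5.2. Link between local and global minimizers

Openness is weaker than (2.1), and for generic operators its threshold can be found exactly. We use the following second-order open mapping theorem.

**Lemma 5.2** ([1, Theorem 20.3]). *Let $f:\mathbb R^D\to\mathbb R^p$ be smooth, and let the range of $f'(Z)$ have codimension $c\ge1$. Suppose that for every nonzero $y$ orthogonal to this range, the Hessian of $\langle y,f\rangle$ at $Z$ is negative definite on some $c$-dimensional subspace of $\ker f'(Z)$. Then $f$ maps every neighborhood of $Z$ onto a neighborhood of $f(Z)$.*

Replacing $y$ by $-y$, we may read "positive definite" in the hypothesis.

**Theorem 5.3.** *For almost every $\mathscr A$ and every width $d$, the following are equivalent:*

1. *$d\ge d_0$;*
2. *$Q$ is an open map;*
3. *for every convex $\ell:\mathbb R^p\to\mathbb R$, every local minimizer of $\ell(\mathscr A(XY^T))$ is a global minimizer.*

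*Proof.* (1)⇒(2). By freezing columns we may assume $d=d_0<m+n$.

Suppose first that $\operatorname{rank}X+\operatorname{rank}Y<d$. There is $g\ne0$ with $Xg=0$ and $Yg=0$. One factor, say $X$, does not have full row rank. Add $ag^T$ to it, with $a$ small and outside the column space of $X$. This raises the rank and preserves $XY^T$. Repeating the step, we find points arbitrarily near $Z$ with the same product and with rank sum at least $d$. It suffices to prove openness at such points.

So assume $\operatorname{rank}X+\operatorname{rank}Y\ge d$. Choose subspaces $U$ and $V$ of the column spaces of $X$ and $Y$, with dimensions $\alpha+\beta=d$. Let $c$ be the codimension of $\operatorname{range}L_Z$. If $c=0$, then $Q$ is a submersion at $Z$ and we are done.

Otherwise let $0\ne y\perp\operatorname{range}L_Z$, and put $S=\mathscr A^*y$ and $r=\operatorname{rank}S$. Then $S^TX=0$ and $SY=0$, so $U\subseteq\ker S^T$ and $V\subseteq\ker S$. The space $L_Z(\mathcal R^\perp)$ contains $\mathscr A(U\otimes\ker S+\ker S^T\otimes V)$. By (G3) and (2.2),

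$$\dim L_Z(\mathcal R^\perp)\ge\alpha(n-r)+\beta(m-r)-\alpha\beta=\dim T(U,V)-rd\ge p-rd.$$

Thus $L_Z(\mathcal R^\perp)$ has codimension at most $rd-c$ in $\operatorname{range}L_Z$. Since $\dim\mathcal R_+=rd$, some $c$-dimensional subspace of $\mathcal R_+$ is mapped by $L_Z$ into $L_Z(\mathcal R^\perp)$. Adding linear corrections from $\mathcal R^\perp$ turns it into a $c$-dimensional subspace of $\ker L_Z$. By (4.1), the Hessian $2q_y$ is positive definite there. Lemma 5.2 applies.

(2)⇒(3). As in [17], openness sends a local minimizer of $\ell\circ Q$ to a local minimizer of $\ell$, which is global by convexity.

(3)⇒(1). Let $d<d_0$. By (2.2), there are $\alpha\le m$ and $\beta\le n$ with $\alpha+\beta=d$ and $n\alpha+m\beta-\alpha\beta<p$. Let $T$ be the space of matrices whose lower right $(m-\alpha)\times(n-\beta)$ block vanishes. Since $\dim T<p$, almost every $\mathscr A$ is injective on $T$.

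Let $X_1$ and $Y_1$ be the first $\alpha$ rows of $X$ and the first $\beta$ rows of $Y$, and let $X_2,Y_2$ be the remaining rows. Let $Z_0$ be the point with $\binom{X_1}{Y_1}=I_d$, $X_2=0$ and $Y_2=0$. Then $Q(Z_0)=0$.

For small $\varepsilon$ and $\|Z-Z_0\|\le\varepsilon$, we can write $X_2=AX_1+BY_1$ with $A,B=O(\varepsilon)$. The blocks $C_{ij}=X_iY_j^T$ of $C=XY^T$ satisfy

$$C_{21}=AC_{11}+BY_1Y_1^T,\qquad C_{22}=AC_{12}+BY_1Y_2^T.$$

The first identity gives $B=O(\|C\|)$. The second then gives $C_{22}=O(\varepsilon\|C\|)$.

Take a unit vector $y\perp\mathscr A(T)$, and let $P$ be the orthogonal projection onto $y^\perp$. Near $Z_0$ we have $\langle y,Q(Z)\rangle=O(\varepsilon\|C\|)$. By injectivity on $T$, $\|PQ(Z)\|$ is at least a positive constant times $\|C\|$. Hence, for every $\lambda>0$, the convex function

$$\ell(z)=|\langle y,z\rangle-1|+\lambda\|Pz\|$$

makes $Z_0$ a local minimizer of $\ell\circ Q$, with value $1$. Since $\mathscr A^*y\ne0$, some $Z_1$ has $\langle y,Q(Z_1)\rangle=1$. For small $\lambda$ we have $\ell(Q(Z_1))<1$, so $Z_0$ is not a global minimizer. ∎

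## 6. Conclusions

The feasible set of factorized LRMR has a global error bound, uniform in the data, exactly from a critical width on, and the correct exponent is $1/2$. We found this width exactly in the worst case and for every completion mask. For generic measurements we found the threshold for openness exactly, and the threshold for the error bound up to an additive constant.

The exact generic value inside the window (4.4) remains open in general. Near that window, our constant $K$ comes from compactness and is not explicit. Explicit constants are given at the widths covered by Theorem 2.3, Theorem 3.2 and Corollary 4.2.

## References

[1] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[2] A. V. Arutyunov and D. Karamzin. Square-root metric regularity and related stability theorems for smooth mappings. *SIAM J. Optim.*, 31, 2021.

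[3] M. Balcerzak, E. Behrends, and F. Strobin. On certain uniformly open multilinear mappings. *Banach J. Math. Anal.*, 10, 2016.

[4] E. Behrends. Where is matrix multiplication locally open? *Linear Algebra Appl.*, 517, 2017.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73, 2020.

[7] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[8] A. Conca and V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra Number Theory*, 13, 2019.

[9] C. De Concini and E. Strickland. On the variety of complexes. *Adv. Math.*, 41, 1981.

[10] L. Ding. Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs. arXiv:2612.00572, 2026.

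[11] J. Fan, L. Ding, Y. Chen, and M. Udell. Factor group-sparse regularization for efficient low-rank matrix recovery. *NeurIPS*, 2019.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[13] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 209, 2025.

[14] G. Li, B. S. Mordukhovich, and T. S. Pham. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Math. Program.*, 153, 2015.

[15] X.-D. Luo and Z.-Q. Luo. Extension of Hoffman's error bound to polynomial systems. *SIAM J. Optim.*, 4, 1994.

[16] Z.-Q. Luo and J. F. Sturm. Error bounds for quadratic systems. In *High Performance Optimization*. Kluwer, 2000.

[17] M. Nouiehed and M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.

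[18] T. Tao, S. Pan, and S. Bi. Error bound of critical points and KL property of exponent 1/2 for squared F-norm regularized factorization. arXiv:1911.04293, 2019.

[19] Q. Yu, M. Bai, and X. Zhang. Efficient low rank matrix recovery with flexible group sparse regularization. arXiv:2401.09934, 2024.

## Appendix A. Proof of Theorem 2.3

We begin with a rank-one correction.

**Lemma A.1.** *Let $u,v$ be unit vectors with $\dim\mathscr A(T(\mathbb Ru,\mathbb Rv))\le d$. For every $Z=(X,Y)$ and $\delta\ge0$, there is $g\in\mathbb R^d$ with $\|g\|^2\le\delta$ and*

$$Q(X+ug^T,\ Y+vg^T)=Q(Z)+\delta\,\mathscr A(uv^T).$$

*Proof.* Put $z=\mathscr A(uv^T)$. If $z=0$, take $g=0$. Otherwise consider the linear map

$$J(g)=\mathscr A\big(u(Yg)^T+(Xg)v^T\big).$$

Modulo $\mathbb Rz$, its values lie in a space of dimension at most $d-1$. So some unit vector $g_0$ has $J(g_0)=\xi z$. After a change of sign, $\xi\ge0$. For $g=\tau g_0$, the change in $Q$ is $(\xi\tau+\tau^2)z$. Choose $\tau\ge0$ with $\xi\tau+\tau^2=\delta$. Then $\|g\|^2=\tau^2\le\delta$. ∎

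*Proof of Theorem 2.3.* The hypothesis of Lemma A.1 holds for all unit $u,v$, because $\dim\mathscr A(T(\mathbb Ru,\mathbb Rv))\le\min\{p,m+n-1\}$.

Let $\|\mathscr A(C)-b\|\le\sigma$, and let $C-XY^T=\sum_k\delta_ku_kv_k^T$ be a singular value decomposition. Apply the lemma to its terms one after another. This gives

$$Z'=\Big(X+\sum_ku_kg_k^T,\ Y+\sum_kv_kg_k^T\Big)$$

with $Q(Z')=\mathscr A(C)$, so $Z'\in\Omega$. The families $(u_k)$ and $(v_k)$ are orthonormal, so

$$\|Z'-Z\|^2=2\sum_k\|g_k\|^2\le2\|C-XY^T\|_*.$$

Equality at $Z=0$ follows from $\|X'\|^2+\|Y'\|^2\ge2\|X'Y'^T\|_*$. Finally, a linear right inverse of $\mathscr A$ turns the bound into (2.1). ∎

## Appendix B. Proof of Theorem 2.4

We use the fact that $\dim(\overline M\setminus M)<\dim M$ for every nonempty semialgebraic set $M$ [5, Proposition 2.8.13]. The family of zeros below is a component of the classical variety of complexes [9]. For masks, the related algebraic question of when the zero set has the expected codimension is studied in [8].

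*Proof.* Put $D=(m+n)d$, and suppose that $Q$ is open. By Sard's theorem, $Q$ has a regular value $b\ne0$. By homogeneity, every positive multiple of $b$ is a regular value. The set

$$M=Q^{-1}(\{\lambda b:\lambda>0\})$$

is nonempty by openness at the origin, so it is a semialgebraic manifold of dimension $D-p+1$. Openness also shows that every zero of $Q$ lies in $\overline M\setminus M$. Hence

$$\dim Q^{-1}(0)\le D-p.\tag{B.1}$$

Now suppose $d<d_0$. By (2.2), there are $\alpha\le m$ and $\beta\le n$ with $\alpha+\beta=d$ and $n\alpha+m\beta-\alpha\beta<p$. For $A\in\mathbb R^{m\times\alpha}$ of full column rank, $B\in\mathbb R^{n\times\beta}$ and $G\in\mathbb R^{\alpha\times\beta}$, put

$$X=A\,[I_\alpha,\ G],\qquad Y=B\,[-G^T,\ I_\beta].$$

Then $XY^T=0$, and the map $(A,B,G)\mapsto(X,Y)$ is injective. Therefore

$$\dim Q^{-1}(0)\ge m\alpha+n\beta+\alpha\beta=D-(n\alpha+m\beta-\alpha\beta)>D-p,$$

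which contradicts (B.1). ∎
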